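# Stochastic Gradient Descent in Non-Convex Problems: A Short Proof of Convergence with Relaxed Step-Size via a Flattened Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Cheng, Qiao, Shi, Liu and Zhang (2025) studied Stochastic Gradient Descent (SGD) on non-convex losses with step sizes satisfying $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^p<\infty$ for some $p>2$. They showed that the loss converges almost surely to a critical value, and that the gradient tends to zero almost surely and in $L_2$. We derive all three conclusions from a single one-step inequality. The loss is composed with a strictly increasing function that is flat at the critical values. This lowers the error in the descent inequality from $\epsilon_t^2$ to $\epsilon_t^p$, so that the supermartingale convergence theorem applies. The same inequality, for the loss plus a small bump, shows that every cluster point is critical. The argument needs no stopping times, no Burkholder inequality and no ODE method. It also removes two hypotheses: the moment bound of order $2p-2$ and the monotonicity of the step sizes.

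## 1 Introduction

Stochastic Gradient Descent (SGD) goes back to Robbins and Monro (1951) and remains the basic method for training large models. Its classical theory assumes that the step sizes satisfy $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$. The second condition is used because one step can raise the expected loss by an amount of order $\epsilon_t^2$. When these amounts are summable, the loss is a supermartingale up to a convergent correction (Robbins and Siegmund, 1971).

For common schedules such as $\epsilon_t=1/\sqrt t$, they are not summable. Jin et al. (2025) proved that SGD still converges if $\sum_t\epsilon_t^p<\infty$ for some $p>2$, under local bounds on higher moments of the noise. The purpose of this paper is to show that the classical supermartingale argument proves their result, once the loss is measured on a suitable scale.

**Related Works.** The usual route beyond square-summability is the ODE method (Benaïm, 1999). It controls the noise on time windows by Burkholder's inequality, using a moment of order $2p-2$. It then identifies the limit set through the theory of asymptotic pseudotrajectories, using the fact that the critical values contain no interval. Boundedness of the iterates must be proved separately, which Mertikopoulos et al. (2020) did for Lipschitz losses under global moment bounds.

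Jin et al. (2025) allow unbounded gradients and assume higher moments only locally. They count up-crossings of the loss with two families of stopping times and a recursion over $\lceil p\rceil$ adjacent bands of values. They then apply the ODE method to the gradient, and decompose the trajectory into excursions to obtain $L_2$ convergence. We know of no other proof at this level of generality.

Two recent works are close in method. Nguyen et al. (2026) prove almost sure convergence with $p$-summable steps and only $p$ moments, by a drift argument for a projected iterate. They assume either a negative drift toward a unique solution or a non-expansive operator, and mention non-convex optimization as a possible extension. Liu, Xie and Zhang (2026) treat non-summable errors by applying the Robbins–Siegmund theorem to the squared distance from an interval, under a pathwise bound on the increments. Our function is likewise designed to be flat where the drift gives no help. Composing a Lyapunov function with a flat increasing function is also a familiar smoothing device in converse Lyapunov theory (Lin, Sontag and Wang, 1996).

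**Contributions.** We give a complete proof of Theorems 3.1–3.3 of Jin et al. (2025). Apart from elementary analysis, it uses only the convergence of nonnegative supermartingales and Sard's theorem, which the original proof also needs.

**1.** We flatten the loss at all critical values at once, by a change of scale that remains invertible. One supermartingale then gives boundedness of the iterates, convergence of the loss, and criticality of its limit.

**2.** We obtain convergence of the gradient by applying the same result to small perturbations of the loss. No further estimate on the noise is needed, so the moment of order $2p-2$ disappears from the hypotheses. Convergence in $L_2$ then follows from a pathwise inequality.

## 2 Preliminaries

**Problem Formulation:** The aim is to minimize a function $f:\mathbb R^d\to\mathbb R$ from noisy evaluations of its gradient.

> **Algorithm 1 (SGD).** Fix $\theta_1\in\mathbb R^d$. For $t=1,2,\dots$, obtain a stochastic gradient $g_t$ at $\theta_t$ and set $\theta_{t+1}=\theta_t-\epsilon_tg_t$.

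Let $\mathscr F_t=\sigma(g_1,\dots,g_t)$, with $\mathscr F_0$ trivial, so that $\theta_t$ is $\mathscr F_{t-1}$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$ and $\operatorname{Crit}(f)=\{\theta:\nabla f(\theta)=0\}$. The letter $C$ denotes a finite deterministic constant that does not depend on $t$ and may change from one occurrence to the next.

### 2.1 Step-size Conditions

**Setting 1.** The step sizes $\epsilon_t$ are positive and deterministic, and for some $p>2$,
$$\sum_{t=1}^\infty\epsilon_t=\infty,\qquad\sum_{t=1}^\infty\epsilon_t^p<\infty.$$

In particular $\epsilon_t\to0$. The sequence need not be monotone.

## 3 Assumptions and Results

### 3.1 Assumptions

**Assumption 3.1 (Loss function).** The function $f$ is $d$ times differentiable and has the following properties.

- (a) **Lower bound:** $f\ge f^*$ for some $f^*\in\mathbb R$.
- (b) **Smoothness:** $\nabla f$ is $L$-Lipschitz.
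- (c) **Coercivity:** $f(\theta)\to\infty$ as $\|\theta\|\to\infty$.
- (d) **Boundedness near critical points:** for some $\eta,D_\eta>0$, we have $\|\nabla f\|\ge\eta$ outside the set
$$K:=\{\theta:f(\theta)-f^*<D_\eta\}.$$

**Assumption 3.2 (Stochastic gradient).** There are constants $G,M_0>0$ such that the following hold almost surely for every $t$.

- (a) **Unbiasedness:** $\mathbb E_t\,g_t=\nabla f(\theta_t)$.
- (b) **Weak growth:** $\mathbb E_t\|g_t\|^2\le G(1+\|\nabla f(\theta_t)\|^2)$.
- (c) **Local $p$-th moment:** $\mathbb E_t\|g_t\|^p\le M_0^p$ on the event $\{\theta_t\in K\}$.

These are the assumptions of Jin et al. (2025) without their item 3.2(d). That item bounds $\mathbb E_t\|g_t\|^{2p-2}$ whenever $f(\theta_t)$ is near a critical value, and they use it for both theorems on the gradient.

By coercivity, $K$ is bounded and $f$ has a minimizer. Hence $\operatorname{Crit}(f)$ is a nonempty compact subset of $K$. Together with Sard's theorem (Lemma A.1), this shows that the set of critical values $S:=f(\operatorname{Crit}(f))$ satisfies
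$$S\text{ is compact},\qquad\max S<f^*+D_\eta,\qquad S\text{ has empty interior}.\tag{1}$$
Derivatives of order greater than one play no further role.

### 3.2 Main Theorems

Throughout the rest of the paper, $\{\theta_t\}$ is generated by Algorithm 1. The three theorems below carry the same numbers as in Jin et al. (2025). Table 1 compares the two proofs.

| | Jin et al. (2025) | This paper |
|---|---|---|
| Convergence of the loss | Hitting times, up-crossings, recursion over bands | One supermartingale |
| Almost sure convergence of the gradient | Burkholder's inequality, ODE method | The same result for a perturbed loss |
| Dominating function for $L_2$ convergence | Decomposition into excursions | One pathwise inequality |
| Sard's theorem | Used | Used |
| Local moments | Orders $p$ and $2p-2$ | Order $p$ |
| Monotone step sizes | Assumed | Not assumed |

*Table 1: Comparison of tools and hypotheses.*

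### 3.3 Convergence of the Loss Function Value

**Theorem 3.1.** *Under Setting 1 and Assumptions 3.1 and 3.2, almost surely $f(\theta_t)$ converges to a critical value of $f$.*

It costs almost nothing to prove this for slightly perturbed losses, and we will need that version for the gradient. Call a smooth, compactly supported function $\psi:\mathbb R^d\to[0,\infty)$ *admissible* if
$$\psi=0\ \text{ on }\operatorname{Crit}(f),\qquad\|\nabla\psi\|\le\tfrac12\|\nabla f\|\ \text{ on }\mathbb R^d.$$
Theorem 3.1 is the case $\psi=0$ of the following proposition.

**Proposition 3.1.** *Under the hypotheses of Theorem 3.1, let $\psi$ be admissible. Then $(f+\psi)(\theta_t)$ converges almost surely to a point of $S$. Moreover,*
$$\sum_{t=1}^\infty\epsilon_t\,\mathbb E\Big[\mathbb I_{\theta_t\notin K}\big(1+\|\nabla f(\theta_t)\|^2\big)\Big]<\infty.\tag{2}$$

**Proof.** Put $h=f+\psi$. Then $\nabla h$ is Lipschitz, $h\ge f$, $h=f$ on $\operatorname{Crit}(f)$, and $\langle\nabla h,\nabla f\rangle\ge\frac12\|\nabla f\|^2$. Constants in this proof may depend on $\psi$.

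**Phase I:** (The Lyapunov function)

With $\overline K$ the closure of $K$, define
$$\rho(y)=\min\Big\{1,\ \min_{x\in\overline K}\big(|y-h(x)|+\|\nabla f(x)\|^2\big)\Big\},\qquad\Phi(y)=\int_{f^*}^y\rho(u)^{2p-3}\,du.$$
The function $\rho$ is a minimum of $1$-Lipschitz functions of $y$, so it is $1$-Lipschitz. Since $\overline K$ is compact, $\rho$ vanishes exactly on $S$ and equals $1$ for all large $y$. As $S$ has empty interior, $\Phi$ is an increasing homeomorphism from $[f^*,\infty)$ onto $[0,\infty)$.

Set
$$V=\Phi\circ h,\qquad w=\rho\circ h,\qquad\text{so that}\qquad V\ge0,\quad0\le w\le1,\quad\nabla V=w^{2p-3}\nabla h.$$
By coercivity, $w=1$ outside a ball. Thus $w-1$ and $\nabla V-\nabla h$ are locally Lipschitz with compact support. It follows that $w$ and $\nabla V$ are globally Lipschitz.

The rate of descent of $V$ is
$$W:=\langle\nabla V,\nabla f\rangle\ge\tfrac12\,w^{2p-3}\|\nabla f\|^2.$$
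For $\theta\in K$, taking $x=\theta$ in the definition of $\rho$ gives $\|\nabla f(\theta)\|^2\ge w(\theta)$. For $\theta\notin K$, we have $\|\nabla f(\theta)\|\ge\eta$ and $h(\theta)\in[f^*+D_\eta,\infty)$. On this half-line $\rho$ is continuous, positive by (1), and eventually equal to $1$, so it is bounded away from zero. Hence, for some $c>0$,
$$W\ge c\,w^{2p-2}\ \text{ on }\mathbb R^d,\qquad W\ge c\,(1+\|\nabla f\|^2)\ \text{ outside }K.\tag{3}$$

**Phase II:** (The one-step inequality)

We show that there are deterministic constants $C_0$ and $t_0$ such that
$$\mathbb E_tV(\theta_{t+1})\le V(\theta_t)-\tfrac12\epsilon_tW(\theta_t)+C_0\epsilon_t^p\qquad(t\ge t_0).\tag{4}$$
All terms here are integrable. Indeed, weak growth gives $\mathbb E\|g_t\|^2\le C(1+\mathbb E\|\theta_t\|^2)$, so $\theta_t$ and $g_t$ are square-integrable by induction, while $V$ and $W$ grow at most quadratically.

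Consider the Taylor remainder
$$R(\theta,z):=V(\theta+z)-V(\theta)-\langle\nabla V(\theta),z\rangle=\int_0^1\langle\nabla V(\theta+sz)-\nabla V(\theta),z\rangle\,ds,$$
and let $R_t=R(\theta_t,-\epsilon_tg_t)$. By unbiasedness, (4) is equivalent to
$$\mathbb E_tR_t\le\tfrac12\epsilon_tW(\theta_t)+C_0\epsilon_t^p.$$
We check this on two complementary $\mathscr F_{t-1}$-measurable events.

*Case $\theta_t\notin K$.* Since $\nabla V$ is Lipschitz, $R(\theta,z)\le C\|z\|^2$. Weak growth and (3) give $\mathbb E_tR_t\le C\epsilon_t^2W(\theta_t)$. Choose $t_0$ so that $C\epsilon_t\le\frac12$ for $t\ge t_0$.

*Case $\theta_t\in K$.* Let $\theta\in K$, $z\in\mathbb R^d$ and $x=\theta+sz$ with $s\in[0,1]$. Then
$$\nabla V(x)-\nabla V(\theta)=w(x)^{2p-3}\big(\nabla h(x)-\nabla h(\theta)\big)+\big(w(x)^{2p-3}-w(\theta)^{2p-3}\big)\nabla h(\theta).$$
Put $m=\max\{w(x),w(\theta)\}\le1$. The functions $\nabla h$ and $w$ are Lipschitz, and $\nabla h$ is bounded on $K$. So each term on the right has norm at most $Cm^{2p-4}\|z\|$, the second by the mean value theorem for $u\mapsto u^{2p-3}$. Also $m^2\le w(\theta)^2+C\|z\|$, because $w^2$ is Lipschitz. Therefore
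$$R(\theta,z)\le C\big(w(\theta)^2+\|z\|\big)^{p-2}\|z\|^2\le C\,w(\theta)^{2p-4}\|z\|^2+C\|z\|^p.$$
On $\{\theta_t\in K\}$, Assumption 3.2(c) bounds both $\mathbb E_t\|g_t\|^2$ and $\mathbb E_t\|g_t\|^p$. Consequently,
$$\mathbb E_tR_t\le C\epsilon_t^2\,w(\theta_t)^{2p-4}+C\epsilon_t^p\le\tfrac c2\,\epsilon_t\,w(\theta_t)^{2p-2}+C_0\epsilon_t^p.$$
The last step is Young's inequality for the product $w(\theta_t)^{2p-4}\cdot\epsilon_t$, with exponents $\frac{p-1}{p-2}$ and $p-1$. In view of (3), this proves (4).

**Phase III:** (Passing to the limit)

By (4), the process
$$Y_t=V(\theta_t)+\frac12\sum_{s=t_0}^{t-1}\epsilon_sW(\theta_s)+C_0\sum_{s=t}^\infty\epsilon_s^p\qquad(t\ge t_0)$$
is a nonnegative supermartingale for the filtration $(\mathscr F_{t-1})$. From $\mathbb EY_t\le\mathbb EY_{t_0}$ we get
$$\mathbb E\sum_t\epsilon_tW(\theta_t)<\infty,\tag{5}$$
which gives (2) by the second bound in (3).

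Almost surely, $Y_t$ has a finite limit (Lemma A.2), and so do both sums in its definition. Hence $V(\theta_t)$ has a finite limit, and $h(\theta_t)=\Phi^{-1}(V(\theta_t))$ converges to some $\ell\in\mathbb R$. Then $w(\theta_t)\to\rho(\ell)$. By (3) and (5), $\sum_t\epsilon_tw(\theta_t)^{2p-2}<\infty$ almost surely. Since $\sum_t\epsilon_t=\infty$, we must have $\rho(\ell)=0$, that is, $\ell\in S$. ∎

### 3.4 Asymptotic Convergence of the Gradient Norm

Both remaining theorems are consequences of Proposition 3.1.

#### 3.4.1 Almost Sure Convergence

**Theorem 3.2.** *Under Setting 1 and Assumptions 3.1 and 3.2,*
$$\lim_{t\to\infty}\|\nabla f(\theta_t)\|=0\quad\text{a.s.}$$

The idea is to place a bump at a non-critical cluster point. Varying its height would move the limit in Proposition 3.1 through an interval, and $S$ contains none.

**Proof.** Let $B$ be an open ball whose closure does not meet $\operatorname{Crit}(f)$. Take a smooth function $\psi$ that is positive on $B$ and zero elsewhere. Since $\|\nabla f\|$ is bounded away from zero on $\overline B$, we can scale $\psi$ down to make it admissible. Then $\lambda\psi$ is admissible for all $\lambda\in[0,1]$.

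Almost surely, the convergence in Proposition 3.1 holds for $\lambda\psi$ for all rational $\lambda\in[0,1]$ simultaneously. The cases $\lambda=0$ and $\lambda=1$ show that $a=\lim_tf(\theta_t)$ and $b=\lim_t\psi(\theta_t)\ge0$ exist. Thus
$$a+\lambda b\in S\qquad\text{for all }\lambda\in\mathbb Q\cap[0,1].$$
Since $S$ is closed, it contains $[a,a+b]$, and (1) forces $b=0$. As $\psi$ is continuous and positive on $B$, the sequence $\{\theta_t\}$ almost surely has no cluster point in $B$.

Countably many such balls cover $\mathbb R^d\setminus\operatorname{Crit}(f)$, so almost surely every cluster point is critical. By Theorem 3.1 and coercivity, the sequence is almost surely bounded. Continuity of $\nabla f$ now gives the claim. ∎

#### 3.4.2 $L_2$ Convergence

**Theorem 3.3.** *Under Setting 1 and Assumptions 3.1 and 3.2,*
$$\mathbb E\Big[\sup_{t\ge1}\|\nabla f(\theta_t)\|^2\Big]<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\mathbb E\|\nabla f(\theta_t)\|^2=0.$$

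Following Jin et al. (2025), we bound the supremum by treating steps from inside and outside $K$ separately, and then use dominated convergence. We apply this plan directly to the gradient, one step at a time.

**Proof.** Put $N_t=\|\nabla f(\theta_t)\|^2$. Smoothness gives $N_{t+1}\le(\sqrt{N_t}+L\epsilon_t\|g_t\|)^2$. The gradient is bounded on $K$, the step sizes are bounded, and $u^2\le1+u^p$ for $u\ge0$. Hence there is a constant $C_1$ with
$$N_{t+1}\le\begin{cases}C_1+C_1\epsilon_t^p\|g_t\|^p,&\theta_t\in K,\\[2pt]N_t+C_1\epsilon_t\big(N_t+\|g_t\|^2\big),&\theta_t\notin K.\end{cases}$$
In both cases $N_{t+1}\le\max\{N_t,C_1\}+C_1A_t$, where
$$A_t=\mathbb I_{\theta_t\in K}\,\epsilon_t^p\|g_t\|^p+\mathbb I_{\theta_t\notin K}\,\epsilon_t\big(N_t+\|g_t\|^2\big).$$
By induction, $\sup_tN_t\le\max\{N_1,C_1\}+C_1\sum_tA_t$. Assumption 3.2(b), (c) and (2) give
$$\mathbb E\sum_tA_t\le M_0^p\sum_t\epsilon_t^p+(G+1)\sum_t\epsilon_t\,\mathbb E\big[\mathbb I_{\theta_t\notin K}(1+N_t)\big]<\infty.$$
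So $\sup_tN_t$ is integrable. Theorem 3.2 and dominated convergence yield $\mathbb EN_t\to0$. ∎

## 4 Overall Conclusions

The three convergence theorems of Jin et al. (2025) follow from inequality (4), and they hold without monotone step sizes or a moment of order $2p-2$. Near the critical levels, flattening leaves a descent of order at least $\epsilon_tw^{2p-2}$ against a second-order error of order at most $\epsilon_t^2w^{2p-4}$. The error can dominate only when $w^2=O(\epsilon_t)$, and it is then $O(\epsilon_t^p)$. This comparison replaces the recursion over bands, and its validity for perturbed losses replaces the ODE method. The proof applies unchanged if $d$-fold differentiability is replaced by the assumption that the set of critical values has empty interior.

## Appendix A. Supporting Lemmas

The following two published results are used without proof.

**Lemma A.1 (Morse–Sard theorem).** *If $f:\mathbb R^d\to\mathbb R$ is $d$ times differentiable, then $f(\operatorname{Crit}(f))$ has Lebesgue measure zero.*

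For $f\in C^d$ this is the classical statement (Sard, 1942). Continuity of the last derivative is not needed. By Theorem 1.2 of Azagra, Ferrera and Gómez-Gil (2018), it suffices that $f\in C^{d-1}$ and
$$\limsup_{z\to0}\frac{\|D^{d-1}f(x+z)-D^{d-1}f(x)\|}{\|z\|}<\infty\qquad\text{for every }x\in\mathbb R^d,$$
which holds whenever $D^{d-1}f$ is differentiable.

**Lemma A.2 (Doob; see Williams, 1991, Chapter 11).** *A nonnegative supermartingale converges almost surely to a finite limit.*
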